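# The Exact Convexity Threshold of Variational Inference for Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear models are often equipped with priors that are not log-concave, and variational inference is then regarded as a non-convex problem. Seeger and Nickisch proved that the super-Gaussian relaxation is convex for all designs if and only if all potentials are log-concave. We determine the exact threshold for every prescribed range $[\lambda,\Lambda]$ of the likelihood precision, their theorem corresponding to $[0,\infty]$. If an explicit smoothing of each penalty becomes convex after adding $\lambda s^2/2$, a change of variables turns inference into a convex problem, and a double loop algorithm halves the optimality gap with each computation of marginal variances. Otherwise, there are designs in the range with exponentially many non-global local minima, and approximating the optimum within a constant per variable is NP-hard. We also find the exact condition for convexity when column norms are bounded instead of eigenvalues. For Student's t, hyper-Laplacian and Laplace mixture priors, variational inference turns out to be convex in regimes where posterior mode finding is not.

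## 1 Introduction

The filter responses of real images are more sharply peaked, and have heavier tails, than log-concave densities allow. Student's t or hyper-Laplacian potentials capture this in a sparse linear model (SLM), at the price of a posterior that may have many modes. When uncertainties are needed along with a reconstruction, a standard remedy is to bound each potential from below by a Gaussian function and to optimize the widths of these bounds [1, 2, 3]. For which models can this optimization be done reliably?

The reference result is due to Seeger and Nickisch [1, Theorem 3]. For smooth super-Gaussian potentials, the variational criterion is convex in the widths if all potentials are log-concave. If one is not, there is a design for which the criterion is not convex. Challis and Barber [4] later proved convexity of the Gaussian Kullback–Leibler relaxation, again for log-concave potentials. Other potentials are handled by local methods, which come with convergence to a stationary point [5, 6]. Two questions remain. The sufficient condition ignores the design, so can a known design admit more potentials? And the converse concerns a single parameterization, so does it reflect any real difficulty?

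We answer both. For each range of the likelihood precision, a one-dimensional condition on the potentials separates a convex problem from an NP-hard one (Section 3.1). No differentiability is assumed. With a bounded range, the condition admits models whose posterior is not log-concave. A second exact condition covers designs for which only the column norms are bounded above (Section 3.2). On the convex side of the threshold, we prove a sharp convergence rate for double loop algorithms, which depends neither on the dimension nor on the data (Section 4). Explicit thresholds for common priors are compared with those of maximum a posteriori (MAP) estimation in Section 5.

## 2 Sparse Linear Models. Variational Bounds

We observe $y=Xu+\varepsilon$, where $X\in\mathbb R^{m\times n}$ and $\varepsilon\sim N(0,\sigma^2I)$. The prior is proportional to $\prod_{i=1}^q t_i(s_i)$, where $s=Bu$ and $B\in\mathbb R^{q\times n}$ has no zero row. We write $H=\sigma^{-2}X^TX$ and assume $H+B^TB\succ0$.

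All potentials are *super-Gaussian*: $t_i(s)=e^{b_is-\rho_i(s)}$ with $\rho_i$ even, and $G_i(x):=2\rho_i(\sqrt x)$ is continuous and concave on $[0,\infty)$ and tends to infinity. Fenchel duality gives

$$
G_i(x)=\inf_{\gamma>0}\{x/\gamma+h_i(\gamma)\},\qquad h_i(\gamma):=\sup_{x\ge0}\{G_i(x)-x/\gamma\}. \tag{1}
$$

The function $h_i$ is nondecreasing and lower semicontinuous, with $h_i(0+)=G_i(0)$ and $h_i(\gamma)\to\infty$ as $\gamma\to\infty$. It is continuous on the interval where it is finite.

Let $\Gamma=\operatorname{diag}\gamma$ and $A=H+B^T\Gamma^{-1}B$. The variational criterion of [1] is

$$
\begin{aligned}
\phi(\gamma)&=\log|A|+\sum_i h_i(\gamma_i)+\min_u R(u,\gamma),\\
R(u,\gamma)&=\sigma^{-2}\|y-Xu\|^2+s^T\Gamma^{-1}s-2b^Ts .
\end{aligned} \tag{2}
$$

Up to a known constant, $-\phi/2$ is a lower bound on the log partition function. The posterior approximation $Q$ is the Gaussian with mean $\arg\min_uR$ and covariance $A^{-1}$. The variational problem is to find $\phi_*:=\inf_{\gamma\succ0}\phi(\gamma)$. Local minimum points are always understood to have finite value.

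### 2.1 Spectral Bands and Effective Penalties

The precision which the likelihood assigns to $s$ is described by $J(s):=\inf\{u^THu: Bu=s\}$, with $\inf\emptyset=\infty$. For $0\le\lambda<\Lambda\le\infty$, we say that the model *lies in the band* $[\lambda,\Lambda]$ if

$$
\lambda\|s\|^2\le J(s)\le\Lambda\|s\|^2\qquad\text{for all }s\ne0 .
$$

Every model lies in $[0,\infty]$. If $B$ is the identity or an orthonormal wavelet transform, the condition says that the eigenvalues of $H$ lie in $[\lambda,\Lambda]$. In general, the lower bound means $H\succeq\lambda B^TB$, and a finite upper bound requires $B$ to have independent rows.

With the convention $1/\infty=0$, define

$$
k_i(\gamma):=h_i(\gamma)+\log\Big(1+\frac1{\Lambda\gamma}\Big),\qquad
\rho_i^\Lambda(s):=\frac12\inf_{\gamma>0}\Big\{\frac{s^2}\gamma+k_i(\gamma)\Big\}. \tag{3}
$$

We call $\rho_i^\Lambda$ the *effective penalty*. By (1), $\rho_i^\infty=\rho_i$. For finite $\Lambda$, the identity $\log(1+1/(\Lambda\gamma))=\min_{z>0}\{z/\gamma+\Lambda z-1-\log(\Lambda z)\}$ shows that it is a smoothing of $\rho_i$:

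$$
\rho_i^\Lambda(s)=\min_{z>0}\Big\{\rho_i\big(\sqrt{s^2+z}\big)+\tfrac12\big(\Lambda z-1-\log(\Lambda z)\big)\Big\}.
$$

Penalties of the form (3) appear in the work of Wipf and Zhang [7], who ask when they are concave in $|s|$. The property that matters here is

$$
s\mapsto\rho_i^\Lambda(s)+\tfrac\lambda2s^2\quad\text{is convex.} \tag{C}
$$

For the band $[0,\infty]$, this is log-concavity of $t_i$.

Let $\gamma_i^0$ be the largest minimum point of $k_i$ on $[0,\infty)$, where $k_i(0):=k_i(0+)$. It is positive if $\Lambda<\infty$. We work on the box

$$
\mathcal D:=\prod_i I_i,\qquad I_i:=\{\gamma>0:\ \gamma\ge\gamma_i^0,\ k_i(\gamma)<\infty\},
$$

and use the variables

$$
\eta_i:=\frac1{\lambda+1/\gamma_i},\qquad \omega_i:=\eta_i+\delta,\qquad \delta:=\frac1{\Lambda-\lambda}.
$$

Both $\eta_i$ and $\omega_i$ increase with $\gamma_i$, and convexity in one is convexity in the other. If $\lambda=0$, then $\eta=\gamma$.

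## 3 Convexity Beyond Log-Concave Potentials

The proof in [1] shows that each of the three terms of (2) is convex. We first move curvature between them. Writing

$$
\phi(\gamma)=\ell(\gamma)+\min_uR(u,\gamma)+\sum_ik_i(\gamma_i),\qquad
\ell(\gamma):=\log|A|-\sum_i\log\Big(1+\frac1{\Lambda\gamma_i}\Big), \tag{4}
$$

passes part of the log determinant to the potentials. The change from $\gamma$ to $\eta$ does the same with part of the likelihood. The latter device is familiar from MAP estimation [8], while the former has no counterpart there. The converse below shows that no larger class of potentials can be reached by any other device.

### 3.1 The Threshold

We treat the coupled term $\ell$ and the scalar terms $k_i$ in turn.

**Theorem 1.** *Let the model lie in the band $[\lambda,\Lambda]$.*

1. *There are matrices $\hat H\succeq0$ and $\hat B$ such that $\hat A(\omega):=\hat H+\hat B^T(\operatorname{diag}\omega)^{-1}\hat B$ is positive definite and $\ell=\log|\hat A(\omega)|+\mathrm{const}$.*
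2. *The map $\omega\mapsto\hat A(\omega)^{-1}$ is concave in the semidefinite order. The function $\ell$ is convex in $\eta$ and nonincreasing in each $\eta_i$.*

The proof is in Appendix A.1. It rests on the matrix $\Lambda I-H$. The same shift is used by Bauerschmidt and Bodineau [9] and by Montanari and Wu [10] to decompose a measure into a log-concave mixture of product measures. Their spectral conditions involve the exact Gaussian convolution of the prior and concern sampling rather than the criterion $\phi$.

**Theorem 2.** *The function $k_i$ is convex in $\eta_i$ on $I_i$ if and only if $t_i$ satisfies (C).*

This is proved in Appendix A.2. We can now state the main result.

**Theorem 3.** *Let $0\le\lambda<\Lambda\le\infty$.*

1. *Suppose that all potentials satisfy (C). For every model in the band $[\lambda,\Lambda]$ and every $y$, we have $\phi_*=\inf_{\mathcal D}\phi$, and $\phi$ is convex in $\eta$ on $\mathcal D$. Every local minimum point in $\mathcal D$ is global. If each $k_i$ is strictly decreasing on $(0,\gamma_i^0)$, there are no local minimum points outside $\mathcal D$.*
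2. *Suppose that a potential $t$ violates (C). There are $N\in\mathbb N$ and $\varepsilon_*>0$, depending only on $(t,\lambda,\Lambda)$, such that the following hold for the models in the band with $B=I$, $\sigma=1$ and all $t_i=t$.*
   - *(a) For every multiple $n$ of $N$, there are $X$ and $y$ for which $\phi$ has at least $2^{n/N}-1$ non-global local minimum points in $\mathcal D$.*
   - *(b) Given rational $X$ and $y$, it is NP-hard to compute $\phi_*$ within additive error $\varepsilon_*n$.*

*Proof of part (1).* We have

$$
R=\big\{\sigma^{-2}\|y-Xu\|^2-\lambda\|s\|^2-2b^Ts\big\}+\sum_is_i^2/\eta_i .
$$

The term in braces is convex in $u$ because $H\succeq\lambda B^TB$, and the sum is jointly convex in $(u,\eta)$. Hence $\min_uR$ is convex in $\eta$ and nonincreasing in each component. Together with Theorems 1 and 2, this makes all terms of (4) convex on $\mathcal D$.

Next, raising $\gamma_i<\gamma_i^0$ to $\gamma_i^0$ increases none of the three terms. Whether or not (C) holds, we therefore have

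$$
\phi\big(\max(\gamma,\gamma^0)\big)\le\phi(\gamma), \tag{5}
$$

with the maximum taken componentwise. This gives $\phi_*=\inf_{\mathcal D}\phi$. If $k_i$ is strictly decreasing on $(0,\gamma_i^0)$, any small increase of a component in this interval lowers $\phi$, which proves the last claim. ∎

Part (2) is proved in Appendix A.3. It couples bistable blocks weakly along the edges of a cubic graph, a scheme we adapt from the reduction of Galanis, Kalavasis and Kandiros [11] for Ising models. Hardness of MAP estimation with concave penalties [12] does not imply part (2), since $\phi$ can be convex when the MAP objective is not (Section 5).

For the band $[0,\infty]$, $h_i=k_i$ is constant below $\gamma_i^0$ and nondecreasing, so convexity on $I_i$ extends to all $\gamma_i>0$. We recover the sufficiency statement of [1] without its smoothness and strict convexity assumptions.

The converse is stronger even for this band. The counterexample in [1] is a scalar model with large $X$. For a Student's t potential, it satisfies (C) with $\lambda=X^2$, so its non-convexity disappears in the variable $\eta$. The local minima in part (2a) survive every homeomorphic change of variables.

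### 3.2 Designs with Bounded Columns

In regression, the columns of $X$ are usually normalized, while the largest eigenvalue of $H$ may grow with $n$. The log determinant has curvature to spare in this case as well, and the amount can be determined exactly. Let

$$
L(x):=\begin{cases}\log(1+1/x),&x\ge1,\\[2pt] \log2-(1+x/4)\log x+\tfrac34(x-1),&0<x\le1.\end{cases}
$$

**Theorem 4.** *Let $0\le\lambda<\Lambda<\infty$, and consider models with $B=I$, $H\succeq\lambda I$ and $H_{ii}\le\Lambda$ for all $i$.*

1. *If each $h_i+L((\Lambda-\lambda)\eta_i)$ is convex in $\eta_i$, then $\phi$ is convex in $\eta$ on its whole domain. If this fails for a potential $t$, there is such a model with all $t_i=t$ for which $\phi$ is not convex in $\eta$.*
2. *If all potentials satisfy (C) and $(\Lambda-2\lambda)\gamma_i^0\ge1$, then the conclusions of Theorem 3(1) hold.*

The proof is in Appendix A.4. The hard instances of Theorem 3(2) have $H_{ii}\le\Lambda$. Hence, for potentials with $(\Lambda-2\lambda)\gamma^0\ge1$, condition (C) remains the exact threshold on this much larger class of designs.

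## 4 Convergence of Double Loop Algorithms

The expensive step in minimizing $\phi$ is the computation of the marginal variances $\operatorname{Var}_Q[s_i]=(BA^{-1}B^T)_{ii}$. The double loop algorithm of [1] needs them once per outer iteration. Very few iterations were observed to suffice, but no rate was proved. For the related single loop EM iteration, local stability [13], convergence to a fixed point [6] and a local rate for logistic regression [14] are known.

By Theorem 1, $\ell$ is concave in $(1/\omega_i)_i$. Since $\partial\log|A|/\partial(1/\gamma_i)=\operatorname{Var}_Q[s_i]$ and $d(1/\omega_i)/d(1/\gamma_i)=\eta_i^2/\omega_i^2$, its gradient in these variables is

$$
\hat z_i=(\hat B\hat A^{-1}\hat B^T)_{ii}=\frac{\omega_i^2}{\eta_i^2}\Big(\operatorname{Var}_Q[s_i]-\frac1{\Lambda+1/\gamma_i}\Big)\ge0 .
$$

An outer iteration evaluates $\hat z$ at the current $\gamma$ and moves to

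$$
\gamma^+\in\arg\min_{\gamma'\in\mathcal D}\ \min_u\Big\{R(u,\gamma')+\sum_i\big(k_i(\gamma_i')+\hat z_i/\omega_i'\big)\Big\}. \tag{6}
$$

Under (C), this inner problem is jointly convex in $(u,\omega')$. Eliminating $\gamma'$ leaves least squares with a separable penalty on $s$. For log-concave potentials and $\Lambda=\infty$, (6) is the algorithm of [1] with type A bounding.

**Theorem 5.** *Assume the setting of Theorem 3(1), and that the unnormalized posterior density tends to zero as $\|u\|\to\infty$. Then (6) has a solution and $\phi_*$ is finite. For any $\gamma^{(0)}\in\mathcal D$, the gaps $\Delta_j=\phi(\gamma^{(j)})-\phi_*$ of the iterates satisfy*

$$
\Delta_{j+1}\le\tfrac12\Delta_j\quad\text{for all }j,\qquad \Delta_{j+1}\le\big(\tfrac14+o(1)\big)\Delta_j\quad\text{as }j\to\infty .
$$

*Neither constant can be lowered in general.*

The proof is in Appendix A.5. The first inequality also provides a stopping rule, since the remaining gap is at most the last decrease of $\phi$. For $X=0$ and Laplace potentials, (6) reduces to the iteration for $\ell_1$ Lewis weights, which Cohen and Peng [15] showed to be a contraction by a different argument.

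## 5 MAP Estimation and Variational Inference

Over all designs taken together, MAP estimation and variational inference are convex for the same potentials [1]. The following examples show that they part ways once $\Lambda$ is finite. The calculations are in Appendix A.6.

For Student's t potentials, $\rho(s)=\frac{\nu+1}2\log(1+s^2/\alpha)$, condition (C) reads

$$
2\alpha\ \ge\ \sup_{\pi>0}\Big\{(\nu+1)\frac{\pi-\lambda}{\pi^2}-\frac{2\Lambda+\pi-\lambda}{(\Lambda+\pi)^2}\Big\}. \tag{7}
$$

Since $\min\rho''=-(\nu+1)/(8\alpha)$, MAP estimation is convex throughout the band exactly if $\alpha\lambda\ge(\nu+1)/8$. This is (7) without its second term. For $\lambda>0$ and finite $\Lambda$, the variational threshold is strictly lower. With $\nu=1$ and $\Lambda=2\lambda$, it lies at $\alpha\lambda\approx0.104$, against $0.25$ for MAP. For $\lambda=0$, the supremum is infinite and Theorem 3(2) applies to all parameter values.

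For hyper-Laplacian potentials, $\rho(s)=\tau|s|^p$ with $0<p<1$, put $\beta=2/(2-p)$. For $0<\lambda<\Lambda<\infty$, condition (C) reads

$$
\beta(\tau p)^\beta\,\sup_{\pi>0}\frac{((1-p)\pi-\lambda)(\Lambda+\pi)^2}{\pi^{\beta+1}(2\Lambda+\pi-\lambda)}\ \le\ 1. \tag{8}
$$

The supremum is finite and homogeneous of degree $1-\beta<0$ in $(\lambda,\Lambda)$. Now fix $B=I$ and any $X$ of full column rank. The band scales as $\sigma^{-2}$, so (8) holds at all sufficiently small noise levels. Variational inference is then a convex problem for every $y$, and all local minima of $\phi$ are global. The MAP objective is non-convex at every noise level, because $\rho''(s)\to-\infty$ as $s\downarrow0$.

Underdetermined designs can benefit as well. The Laplace mixture $t(s)=e^{-|s|}+\theta e^{-2|s|}$ is strictly log-convex on each half-line for every $\theta>0$. With $B=I$, MAP estimation is therefore non-convex whenever $m<n$. Nevertheless, if

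$$
\theta\le\frac1{2+3\Lambda}, \tag{9}
$$

then $\phi$ is convex in the original variables $\gamma$, for every $y$ and every $X$ whose columns have squared norm at most $\sigma^2\Lambda$.

## 6 Discussion

Log-concavity is the threshold for the super-Gaussian relaxation when nothing is known about the design. Given a spectral band, it is replaced by condition (C). On one side, the problem is convex and the number of variance computations is logarithmic in the desired accuracy. On the other, it has exponentially many local minima in the worst case and is NP-hard to approximate.

The threshold is exact for a band as a whole, and an individual design beyond it may still be benign. For overcomplete $B$, our results apply only with $\Lambda=\infty$. It would be useful to know how much curvature $\log|A|$ can spare for specific operators such as image gradients. Theorem 5 assumes exact variances and exact inner minimizations. Finally, our results concern the optimization of the bound, and do not address how well $Q$ approximates the posterior.

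## A Details and Proofs

### A.1 Proof of Theorem 1

If $\Lambda=\infty$, take $\hat H=H-\lambda B^TB$ and $\hat B=B$. Then $\hat A=A$.

Let $\Lambda<\infty$, so that $B$ has full row rank. Choose linear coordinates for $u$ whose first $q$ components are $s$. The diagonal block of $A$ belonging to the remaining coordinates is positive definite and independent of $\gamma$. Its Schur complement is $H_s+\Gamma^{-1}$, where $J(s)=s^TH_ss$. Thus $\log|A|=\log|H_s+\Gamma^{-1}|+\mathrm{const}$.

Put $K=\Lambda I-H_s$, so that $0\preceq K\preceq\delta^{-1}I$. Up to a constant,

$$
\ell=\log\frac{|\Lambda I+\Gamma^{-1}-K|}{|\Lambda I+\Gamma^{-1}|}=\log\big|I-K^{1/2}(\Lambda I+\Gamma^{-1})^{-1}K^{1/2}\big| .
$$

Moreover,

$$
\frac1{\Lambda+1/\gamma_i}=\frac1{1/\delta+1/\eta_i}=\delta-\frac{\delta^2}{\omega_i}.
$$

Part (1) follows with $\hat H=I-\delta K\succeq0$ and $\hat B=\delta K^{1/2}$. The matrix $\hat A$ is positive semidefinite with nonzero determinant, hence positive definite.

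For part (2), we use the representation from [1, Appendix A.1]:

$$
v^T\hat A(\omega)^{-1}v=\max_x\Big\{2v^Tx-x^T\hat Hx-\sum_i(\hat Bx)_i^2/\omega_i\Big\}.
$$

The expression in braces is jointly concave in $(x,\omega)$ and nondecreasing in $\omega$. Hence $\hat A^{-1}$ is concave and nondecreasing. The log determinant is concave and monotone, so $\log|\hat A^{-1}|=-\ell+\mathrm{const}$ has both properties as well. ∎

### A.2 Proof of Theorem 2

We drop the index and write $k[\eta]$ for $k$ as a function of $\eta$. Widths below $\gamma^0$ do not lower the infimum in (3). Therefore

$$
f(s):=2\rho^\Lambda(s)+\lambda s^2=\inf_{\gamma\in I}\{s^2/\eta+k[\eta]\}. \tag{10}
$$

If $k[\cdot]$ is convex on $I$, then $f$ is a partial infimum of a jointly convex function, hence convex.

Conversely, let $f$ be convex. For $s>0$, the function $s^2/\gamma+k(\gamma)$ is lower semicontinuous and tends to infinity at both ends of $(0,\infty)$. So (10) is attained at some $\gamma(s)\in I$, with corresponding $\eta(s)$. The parabola $s'\mapsto s'^2/\eta(s)+k[\eta(s)]$ lies above $f$ and touches it at $s$. Every subgradient of $f$ at $s$ thus equals $2s/\eta(s)$. A differentiable convex function is continuously differentiable, so $\eta(s)=2s/f'(s)$ is continuous on $(0,\infty)$.

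For every $\gamma_1\in I$,

$$
s^2/\gamma(s)+k(\gamma(s))\le s^2/\gamma_1+k(\gamma_1).
$$

Since $k$ is bounded below, letting $s\to\infty$ gives $\gamma(s)\to\sup I$. Letting $s\downarrow0$ gives $k(\gamma(s))\to\inf k$. This forces $\gamma(s)\to\gamma^0$, because $\gamma(s)\ge\gamma^0$ and $\gamma^0$ is the largest minimum point. By continuity, every interior point of $I$ is of the form $\gamma(s_1)$ with $s_1>0$.

Fix such a point, and let $\eta_1=\eta(s_1)$ and $r=s_1/\eta_1$. For any $\eta$ corresponding to a point of $I$, (10) and the convexity of $f$ give

$$
k[\eta]\ge f(r\eta)-r^2\eta\ge f(s_1)+2r(r\eta-s_1)-r^2\eta=k[\eta_1]+r^2(\eta-\eta_1).
$$

So $k[\cdot]$ has a supporting line at every interior point, and is convex. ∎

### A.3 Proof of Theorem 3, Part (2)

**Narrowing the band.** As $\Lambda'\uparrow\Lambda$, the functions $\rho^{\Lambda'}$ decrease pointwise to $\rho^\Lambda$. A strict violation of convexity persists under small changes, so (C) also fails for some rational band with $\lambda<\lambda'<\Lambda'<\Lambda$.

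Passing from $\Lambda$ to $\Lambda'$ adds a decreasing function to $k$. Hence $\gamma^0$ does not decrease, and the new box is contained in the old one. From now on, $k$, $\ell$, $\gamma^0$ and $\mathcal D$ refer to $\Lambda'$. Fix $\epsilon_0>0$ such that $\lambda_1:=\lambda'-3\epsilon_0>\lambda$ and $\lambda'+3\epsilon_0<\Lambda'$.

**A double well.** We use the following standard fact. For a continuous superlinear function $e$ on $\mathbb R$, the convex envelope $e^{**}(v)$ is the minimum of $\vartheta e(v')+(1-\vartheta)e(v'')$ over all convex combinations $v=\vartheta v'+(1-\vartheta)v''$. Put

$$
e(v)=\Lambda'v^2+2\rho^{\Lambda'}(v),\qquad w(v)=e^{**}(v)-(\Lambda'-\lambda')v^2 .
$$

The function $w$ is continuous, and $w(v)\ge\lambda'v^2+2\rho^{\Lambda'}(0)$. It is not convex. Otherwise $e^{**}$ would be strictly convex, hence equal to $e$, and $w=2\rho^{\Lambda'}+\lambda'v^2$ would be convex, contrary to the choice of the band.

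Choose $v_1$ with $w(v_1)>w^{**}(v_1)$, and a supporting line $2c_0v+w_0$ of $w^{**}$ at $v_1$. Then

$$
V(v):=w(v)-2c_0v-w_0\ge0,\qquad V(v_1)>0,
$$

and the fact above shows that $V$ has zeros on both sides of $v_1$. Let $v_-$ and $v_+$ be its smallest and largest zero.

For $N\in\mathbb N$, let

$$
w_N(v):=\min\Big\{\frac1N\sum_{i=1}^Ne(u_i):\ \frac1N\sum_{i=1}^Nu_i=v\Big\}-(\Lambda'-\lambda')v^2 .
$$

Then $w_N\ge w$, and $w_N\to w$ pointwise. For the latter, place $\lfloor\vartheta N\rfloor$ coordinates at $v'$ and the others at $v''$, then shift all of them by $O(1/N)$ to restore the mean.

**Block models.** Let $W$ be a symmetric $d\times d$ matrix with $\|W\|\le3$, and let $0\le\epsilon\le\epsilon_0$. With $n=Nd$ and $P=\mathbf1\mathbf1^T/N\in\mathbb R^{N\times N}$, set

$$
H=\Lambda'\,I_d\otimes(I_N-P)+(\lambda'I_d+\epsilon W)\otimes P .
$$

All eigenvalues lie in $[\lambda_1,\Lambda']$, and all but $d$ of them equal $\Lambda'$. Take $X$ with $X^TX=H$, and $y=(c-b)XH^{-1}\mathbf1$. Here $b$ is the linear coefficient of $t$, and $c$ will be chosen below. Define

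$$
T(u,\gamma):=R(u,\gamma)+\sum_ik(\gamma_i)-\|y\|^2=u^THu-2c\,\mathbf1^Tu+\sum_i\big(u_i^2/\gamma_i+k(\gamma_i)\big).
$$

We have $\ell\le n\log\Lambda'$ because $H\preceq\Lambda'I$. We also have $\ell\ge\log|H|$, because $\ell$ is nonincreasing with this limit as all $\gamma_i\to\infty$. For $\bar\phi:=(\phi-n\log\Lambda'-\|y\|^2)/N$, it follows that

$$
\Big|\bar\phi(\gamma)-\frac1N\min_uT(u,\gamma)\Big|\le\frac dN\log\frac{\Lambda'}{\lambda_1} \tag{11}
$$

wherever $\phi$ is finite.

Let $v\in\mathbb R^d$ be the vector of block means of $u$. Then $u^THu=\Lambda'\|u\|^2-N(\Lambda'-\lambda')\|v\|^2+N\epsilon v^TWv$. The minimum of $T/N$ over all $\gamma$ and all $u$ with block means $v$ is therefore

$$
\sum_{j=1}^d\big(w_N(v_j)-2cv_j\big)+\epsilon\,v^TWv, \tag{12}
$$

and it is attained with $\gamma\in\mathcal D$.

**Local minima.** Take $d=1$ and $\epsilon=0$, and let $U(v)=w(v)-2cv$. For $c>c_0$ sufficiently close to $c_0$,

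$$
U(v_+)<\min_{v\le v_1}U(v)\le U(v_-)<U(v_1). \tag{13}
$$

Let $v(\gamma)$ be the mean of the entries of $\arg\min_uR(u,\gamma)$, a continuous function of $\gamma$. By (11) and (12), $\bar\phi(\gamma)\ge U(v(\gamma))-o(1)$ as $N\to\infty$, uniformly in $\gamma$. If $(u^\pm,\gamma^\pm)$ attain (12) for $v=v_\pm$, then $\bar\phi(\gamma^\pm)\le U(v_\pm)+o(1)$.

Take $N$ large. The convex function $T(\cdot,\gamma^-)$ stays below $NU(v_1)$ on the segment from $u^-$ to its minimum point. By (12), no point of this segment has mean $v_1$. Hence $v(\gamma^-)<v_1$.

The sublevel sets of $\phi$ are compact subsets of the open orthant, since $k$ tends to infinity at both ends and the other terms of (4) are bounded below. So $\phi$ attains its minimum over $\{\gamma\in\mathcal D:v(\gamma)\le v_1\}$ at some $\tilde\gamma$. Comparison with $\gamma^-$ and (13) show that $v(\tilde\gamma)<v_1$. Thus $\tilde\gamma$ is a local minimum point relative to $\mathcal D$, and by (5) also relative to the orthant. By (13), $\phi(\tilde\gamma)>\phi(\gamma^+)$.

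This model also has a global minimum point in $\mathcal D$. For a direct sum of $n/N$ copies, the criteria add, and we may choose either point in each copy. This proves (a).

**Hardness.** Let $W$ be the adjacency matrix of a cubic graph on $d$ vertices, with maximum cut size $\mathrm{mc}$. There is a constant $\xi>0$ such that computing $\mathrm{mc}$ within $\xi d$ is NP-hard [16]. Put

$$
a=\tfrac12(v_+-v_-),\qquad v_0=\tfrac12(v_++v_-),\qquad\zeta=a^2\xi,\qquad c=c_0+3\epsilon v_0 .
$$

Let $x=v-v_0\mathbf1$. Since $W\mathbf1=3\cdot\mathbf1$, expression (12) with $w$ in place of $w_N$ equals

$$
\sum_jV(v_j)+\epsilon\,x^TWx+d(w_0-3\epsilon v_0^2).
$$

Write $x=\tilde x+r$, where $\tilde x$ is the projection of $x$ onto $[-a,a]^d$. Then

$$
x^TWx\ge\tilde x^TW\tilde x-\sum_j(6a|r_j|+3r_j^2).
$$

The function $V$ is continuous, positive outside $[v_-,v_+]$, and grows at least quadratically. We can therefore fix a rational $\epsilon\in(0,\epsilon_0]$ such that $V(v_j)\ge\epsilon(6a|r_j|+3r_j^2-\zeta)$ for all $v_j\in\mathbb R$.

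The form $\tilde x^TW\tilde x$ is affine in each coordinate. Its minimum over the cube is attained at a vertex and equals $a^2(3d-4\,\mathrm{mc})$. As $w_N\ge w$, this gives a lower bound on (12). Evaluating (12) at the optimal vertex gives an upper bound.

Fix $N$ so large that $w_N(v_\pm)-w(v_\pm)\le\epsilon\zeta$ and $N^{-1}\log(\Lambda'/\lambda_1)\le\epsilon\zeta$. With $C=w_0-3\epsilon v_0^2+3\epsilon a^2$, the two bounds and (11) yield

$$
\big|\inf\bar\phi-Cd+4\epsilon a^2\,\mathrm{mc}\big|\le2\epsilon\zeta d. \tag{14}
$$

None of the constants depends on the graph.

It remains to make the instance rational. Comparing a minimum point of $T$ with $u=0$ gives $\lambda_1\|u\|^2\le2c\,\mathbf1^Tu$, hence $|\mathbf1^Tu|\le2|c|n/\lambda_1$. So $n^{-1}\min T$ is locally Lipschitz in $c$, uniformly over graphs. We may thus perturb $c$ so that $c-b$ is rational, and replace $C$ and $a^2$ in (14) by fixed rationals, rounding $a^2$ upward. If the perturbations are small enough, (14) holds with right-hand side $3\epsilon\zeta d$.

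Let $M$ be the unsigned edge–vertex incidence matrix, so that $M^TM=3I+W$. Then

$$
H=\Lambda'\,I\otimes(I-P)+(\lambda'-3\epsilon)\,I\otimes P+\epsilon\,(M\otimes P)^T(M\otimes P).
$$

The first two matrices are rational orthogonal projections. Each of the three fixed positive coefficients is a sum of four rational squares. Stacking the corresponding factors produces a rational $X$ in polynomial time, and $y$ is then rational too.

An approximation of $\phi_*$ within $\epsilon\zeta n$ now determines $\mathrm{mc}$ within $4\epsilon\zeta d/(4\epsilon a^2)=\xi d$. This proves (b) with $\varepsilon_*=\epsilon\zeta$. ∎

### A.4 Proof of Theorem 4

Put $D=\Lambda-\lambda$ and $H_0=H-\lambda I$, so that $H_0\succeq0$ and $(H_0)_{ii}\le D$. Define

$$
\psi(x)=\Big(\frac x{1+x}\Big)^2,\qquad\chi(x)=\begin{cases}x/4,&0\le x\le1,\\ \psi(x),&x\ge1.\end{cases}
$$

Since $4x\le(1+x)^2$, we have $\chi\ge\psi$. Also $\psi(1)=\psi'(1)=1/4$, and $\psi''(x)=(2-4x)/(1+x)^4<0$ for $x\ge1$. So $\chi$ is concave and increasing. Direct differentiation shows that $L$ is twice continuously differentiable, with $x^2L''(x)=1-\chi(x)$.

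Let $E=\operatorname{diag}\eta$, $C=E^{1/2}H_0E^{1/2}$ and $M=C(I+C)^{-1}$. From $\log|A|=\log|I+H_0E|-\sum_i\log\eta_i$ we obtain

$$
E\,\big(\nabla_\eta^2\log|A|\big)\,E=I-M\circ M,
$$

where $\circ$ is the entrywise product. A symmetric matrix with nonnegative entries is dominated, in the semidefinite order, by the diagonal matrix of its row sums. The row sums of $M\circ M$ are

$$
(M^2)_{ii}=\psi(C)_{ii}\le\chi(C)_{ii}\le\chi(C_{ii})\le\chi(D\eta_i).
$$

The middle inequality is Jensen's, applied to the spectral measure of $C$ at the $i$-th unit vector. Therefore $\log|A|-\sum_iL(D\eta_i)$ is convex in $\eta$. So is $\min_uR$, as in the proof of Theorem 3(1). This proves sufficiency in part (1).

For necessity, suppose that $F=h+L(D\eta)$, as a function of $\eta$, lies above its chord somewhere on an interval $[\eta_a,\eta_b]$ of its domain. For small $\epsilon>0$, the function $F-\text{chord}+\epsilon(\eta-\eta_a)(\eta-\eta_b)$ has an interior maximum point $\bar\eta$. Hence

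$$
F(\bar\eta+r)+F(\bar\eta-r)-2F(\bar\eta)\le-2\epsilon r^2\qquad\text{for small }r. \tag{15}
$$

If $H_0$ has eigenvalues $a_j$, then $g(\eta):=n^{-1}\log|H_0+I/\eta|$ satisfies $\eta^2g''(\eta)=1-n^{-1}\sum_j\psi(a_j\eta)$. We choose $H_0$ as follows.

- If $D\bar\eta\ge1$, take $H_0=DI$.
- Otherwise, take $\bar\eta^{-1}$ times an orthogonal projection of rank $l$ with constant diagonal $l/n$, where $l/n$ is slightly below $D\bar\eta$. Such a projection exists by the Schur–Horn theorem. Then add a small positive multiple of $I$.

In both cases, $H_0\succ0$ and $(H_0)_{ii}\le D$, and $g''(\bar\eta)$ can be made to lie within $\epsilon$ of $D^2L''(D\bar\eta)$. Choose $\sigma=1$, $X=H^{1/2}$ and $y$ with $X^Ty=-b\mathbf1$. Then $\min_uR$ is constant, and $\phi/n=h+g+\mathrm{const}$ along the line where all $\eta_i$ are equal. By (15), this function has negative second differences at $\bar\eta$, so $\phi$ is not convex.

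For part (2), the assumption means that $D\eta_i\ge1$ on $\mathcal D$. There, $L(D\eta_i)=\log(1+1/(\Lambda\gamma_i))+\mathrm{const}$, so $\ell$ is convex in $\eta$ on $\mathcal D$. Moreover, $(A^{-1})_{ii}\ge1/A_{ii}\ge1/(\Lambda+1/\gamma_i)$ shows that $\ell$ is nonincreasing in each $\gamma_i$ on the whole orthant. These are the only properties of $\ell$ used in the proof of Theorem 3(1). ∎

### A.5 Proof of Theorem 5

The objective in (6) is lower semicontinuous in $(u,\gamma')$. By (1), it is at least $\sigma^{-2}\|y-Xu\|^2-2\sum_i\log t_i(s_i)$. On a sublevel set, $u$ is therefore bounded, and so is each term $k_i(\gamma_i')+\hat z_i/\omega_i'$. This bounds $\gamma'$ from above. It also bounds $\gamma'$ away from zero, since $k_i(0+)=\infty$ if $\Lambda<\infty$, while $\hat z_i>0$ and $1/\omega_i'\ge1/\gamma_i'$ if $\Lambda=\infty$. So (6) has a solution.

Regard $F=\min_uR+\sum_ik_i$ and $\phi$ as functions of $\omega$ on $\mathcal D$. Since $F$ is convex, the optimality of $\omega^+$ implies, for every feasible $\omega'$,

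$$
F(\omega')-F(\omega^+)\ge\sum_i\hat z_i\,\frac{\omega_i'-\omega_i^+}{(\omega_i^+)^2}. \tag{16}
$$

Replacing $(\hat H,\hat B)$ by $(M^T\hat HM,\hat BM)$ with $M$ invertible leaves $\hat z$ unchanged and shifts $\log|\hat A|$ by a constant. We may thus assume $\hat A(\omega^+)=I$. Put $S=\hat A(\omega)^{-1}$ for the current iterate $\omega$, and $S'=\hat A(\omega')^{-1}$. By Theorem 1(2), $\hat A^{-1}$ lies below its tangent at $\omega^+$:

$$
S'-I\preceq\hat B^T\operatorname{diag}\Big(\frac{\omega_i'-\omega_i^+}{(\omega_i^+)^2}\Big)\hat B .
$$

Take the trace against $S$, and recall that $\hat z_i=(\hat BS\hat B^T)_{ii}$. This shows that the right-hand side of (16) is at least $\operatorname{tr}S(S'-I)$.

For $Y\succ0$, let $\Psi(Y)=\operatorname{tr}(Y-I)-\log|Y|\ge0$. We obtain

$$
\phi(\omega')-\phi(\omega^+)\ge\operatorname{tr}S(S'-I)-\log|S'|=\Psi\big(S^{1/2}S'S^{1/2}\big)-\Psi(S).
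$$

Taking the infimum over $\omega'$ shows that $\phi_*$ is finite and gives the first inequality below. The choice $\omega'=\omega$ gives the second:

$$
\Delta_{j+1}\le\Psi(S),\qquad\Delta_j-\Delta_{j+1}\ge\Psi(S^2)-\Psi(S)=\Psi(S)+\|S-I\|_F^2 .
$$

Hence $\Delta_{j+1}\le\Delta_j/2$. As $j\to\infty$, we have $\Psi(S)\le\Delta_j\to0$. The eigenvalues of $S$ tend to one, so $\|S-I\|_F^2=(2+o(1))\Psi(S)$. This gives $\Delta_j-\Delta_{j+1}\ge(3+o(1))\Delta_{j+1}$.

For sharpness, take $n=q=1$, $X=0$, $y=0$, $B=1$, $t(s)=e^{-|s|}$ and the band $[0,\infty]$. Then $\phi=\gamma-\log\gamma$ and $\gamma^+=\sqrt\gamma$. The ratio of consecutive gaps tends to $1/2$ as $\gamma\to0$, and to $1/4$ as $\gamma\to1$. ∎

### A.6 Details for Specific Potentials

Write $\pi=1/\gamma$. For strictly concave $G$, let $x(\pi)$ be the maximum point in the definition of $h$, and put $\kappa(\pi)=x(\pi)-1/(\Lambda+\pi)$. Then $dk/d\pi=-\kappa$ and $dk/d\eta=(\lambda+\pi)^2\kappa$.

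Let $\Lambda<\infty$. In the first two examples below, $\pi\kappa(\pi)$ is strictly decreasing and changes sign at $\pi^0=1/\gamma^0$. In particular, $k$ is strictly decreasing on $(0,\gamma^0)$. By Theorem 2, (C) holds if and only if $2\kappa+(\lambda+\pi)\kappa'\le0$ on $(0,\pi^0]$, that is,

$$
2x(\pi)+(\lambda+\pi)x'(\pi)\le\frac{2\Lambda+\pi-\lambda}{(\Lambda+\pi)^2}. \tag{17}
$$

**Student's t potentials.** Here $x(\pi)=(\nu+1)/\pi-\alpha$ on $(0,\pi^0]$, and the left-hand side of (17) is $(\nu+1)(\pi-\lambda)/\pi^2-2\alpha$. If this formula for $x$ is extended to $\pi>\pi^0$, both $\kappa$ and $\kappa'$ are negative there, so (17) holds automatically. This gives (7).

**Hyper-Laplacian potentials.** Here $x(\pi)=(\tau p/\pi)^\beta$, and the left-hand side of (17) is $\beta x(\pi)(1-p-\lambda/\pi)$. Since $\beta(1-p)<1$, it is less than $x(\pi)$. For $\pi>\pi^0$ we have $x(\pi)<1/(\Lambda+\pi)$, so (17) again holds automatically. This gives (8).

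**Laplace mixtures.** For $s>0$, we have $\rho(s)=s-\log(1+\theta e^{-s})$, with $1\le\rho'\le2$ and $-\theta e^{-s}\le\rho''<0$. The tangent width $\gamma=s/\rho'(s)\le s$ increases from $0$ to $\infty$, and $d\gamma/ds\ge1/\rho'$. From $h'(\gamma)=\rho'(s)^2$ we get

$$
-\gamma^2h''(\gamma)\le2s^2|\rho''(s)|\le2\theta s^2e^{-s}.
$$

We apply Theorem 4(1) with $\lambda=0$. Since $1-\chi(x)\ge1/(1+x)$, it suffices that $2\theta s^2(1+\Lambda s)e^{-s}\le1$ for all $s>0$. This follows from (9), because $2s^2e^{-s}\le8/e^2<2$ and $2s^3e^{-s}\le54/e^3<3$.
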